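\documentclass[reprint,aps]{revtex4-1}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}

\def\cp{{\cal P}}
\def\cc{{\cal C}}
\def\ch{{{\cal C}_H}}
\def\cq{{\cal Q}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\E{{\cal E}}
\def\T{{\cal T}}
\def\Z{\mathbb{Z}}

\begin{document}

\title{An elementary proof that the private and the classical environment-assisted capacities are non-convex}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Elkouss and Strelchuk showed that neither the private capacity nor the classical capacity with a passive helper in the environment is a convex function of the quantum channel. We give a short proof of both results. For the private capacity we replace the rocket channel by a fixed Pauli channel on two qudits of prime dimension $d\geq 11$, and bound its capacity by counting the solutions of four equations modulo $d$. This reproduces the original bounds in those dimensions. For the assisted capacity we keep the original channels, and dense coding gives a violation for every dimension $d\geq2$ and every mixing probability in $(0,1)$.
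\end{abstract}

\maketitle

\section{Introduction}

Shannon's formula expresses the capacity of a classical channel as a maximum of functions that are convex in the channel~\cite{Shannon}. A random choice between two classical channels is therefore never worth more than the average of their capacities. For quantum channels this can fail. We call a capacity $\T$ non-convex when some channels $\N_1,\N_2$ and some $q\in(0,1)$ satisfy
\begin{equation}
\T\big(q\N_1+(1-q)\N_2\big)>q\T(\N_1)+(1-q)\T(\N_2).
\label{eq:def}
\end{equation}
Smith and Yard found such a pair for the quantum capacity~\cite{SY}. Elkouss and Strelchuk then proved that the private capacity $\cp$ and the classical environment-assisted capacity $\ch$ are both non-convex~\cite{ES}. Their theorem is the subject of this paper.

The harder half concerns $\cp$, because the right-hand side of \eqref{eq:def} must be bounded for inputs entangled over any number of uses. Following Li, Winter, Zou and Guo~\cite{LWZG}, one looks for a channel of small classical capacity that becomes useful next to an erasure channel. The choice made in~\cite{ES} is the rocket channel of Smith and Smolin~\cite{SS}, a descendant of the retro-correctable channels of~\cite{BDSS}. It rotates two inputs by random unitaries, couples them, discards one and announces the unitaries. The bound on its capacity is imported from~\cite{SS}, where two copies of the input are twirled over a unitary 2-design and decomposed into symmetric and antisymmetric sectors. The rate of the mixture is then found by computing the output of each pair of channels.

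More recently, Zhu and Wang~\cite{ZW} and Uthirakalyani, Halder and Elkouss~\cite{UHE} showed that even two channels of zero private capacity can send private information when used in parallel. Their proofs construct a map with which the environment reproduces the transpose of the output, and then analyze the states of the environment under an explicit code. To reach \eqref{eq:def} from there, one must also treat the events in which the mixture selects the wrong channels.

Here we prove the theorem of~\cite{ES} from textbook facts alone, with no unitary designs, no representation theory and no computation of the state of an environment. In place of the rocket channel we use one Pauli channel on two qudits of prime dimension $d\geq11$. A counting argument bounds its capacity, and the rate of the mixture follows from asking which qudits the receiver can repair. Both bounds equal those of~\cite{ES}, so for any fixed $q\in(0,1)$ the violation is of order $\log d$ when $d$ is large. For $\ch$ we keep the channels of~\cite{ES,KMWY} and change the code. This removes the calculation of overlaps, and extends the violation from odd $d$ and $q<2/3$ to all $d\geq2$ and $q\in(0,1)$.

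Several ingredients are borrowed. Coding over two uses of a flagged mixture comes from~\cite{SY}, and our entangled inputs are those of~\cite{ES}. Repairing a data register through an entangled control register, and bounding the capacity through the output purity, are ideas that we take from~\cite{BDSS,SS}. The errors on our data register lie on a parabola, as in the approximate encryption scheme of Ambainis and Smith~\cite{AS}. Pauli errors with well-spread differences also appear in~\cite{UHE,Ji}, and many-use entropy bounds for Pauli channels in~\cite{FG}. What we add is the channel \eqref{eq:lambda}, its bound \eqref{eq:order}, and the shorter treatment of the two codes.

\section{Communication tasks}

Consider a channel $\N$ from Alice to Bob, with output $B$ and environment output $F$. We write $H$ for the von Neumann entropy and $I$ for the mutual information, with logarithms in base two. The coherent, private and Holevo informations are
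\begin{align}
\cq^{(1)}(\N)&=\max\,[H(B)-H(RB)],\\
\cp^{(1)}(\N)&=\max\,[I(X;B)-I(X;F)],\\
\cc^{(1)}(\N)&=\max\, I(X;B).
\end{align}
The first maximum is over inputs purified by a reference $R$, and the other two are over ensembles of inputs with a classical label $X$. The quantum, private and classical capacities are the regularizations
\begin{equation}
\T(\N)=\sup_n\frac1n\T^{(1)}(\N^{\otimes n}),\qquad \T=\cq,\cp,\cc,
\end{equation}
and they obey $\cq\leq\cp\leq\cc$~\cite{Devetak,CWY,Wilde}. The quantity $H(B)-H(RB)$ is additive on product states and cannot grow when Bob processes his output. If Bob holds a classical label, it equals its average over the values of that label~\cite{Wilde}.

In the environment-assisted task, a channel $\M$ has two inputs. Alice controls $A$, and a helper controls the incoming environment $E$. The helper's state $\eta$ may be entangled across uses, but it is uncorrelated with Alice's input and message. The capacity is~\cite{KMWY}
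\begin{equation}
\ch(\M)=\sup_n\max_\eta\frac1n\cc^{(1)}\big(\M^{\otimes n}(\,\cdot\otimes\eta)\big).
\label{eq:ch}
\end{equation}

Both constructions use the Pauli (Weyl) operators
\begin{equation}
W(x,z)\ket{j}=e^{2\pi izj/d}\ket{j+x},\qquad x,z,j\in\Z_d .
\end{equation}
Up to a phase, multiplying two of them adds their labels. Let $\ket\Phi=d^{-1/2}\sum_j\ket{jj}$. The Bell states $\ket{\Phi_{x,z}}=(W(x,z)\otimes\openone)\ket\Phi$ form an orthonormal basis, and
\begin{equation}
\big(W(x,z)\otimes W(x',z')\big)\ket\Phi\propto\ket{\Phi_{x-x',\,z+z'}}.
\label{eq:bell}
\end{equation}
For a set $S$ of qudits, define $T_S(\rho)=\openone^S\otimes\tr_S\rho$, so that $T_\emptyset$ is the identity map. The quantum one-time pad identity reads
\begin{equation}
\sum_{W\text{ on }S}W\rho W^\dagger=d^{|S|}\,T_S(\rho),
\label{eq:pad}
\end{equation}
where the sum runs over the $d^{2|S|}$ tensor products of Pauli operators on $S$.

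\section{Private capacity}

Let $d\geq11$ be prime. Our two channels act on a control qudit $C$ and a data qudit $D$. One is the erasure channel $\E_p(\rho)=(1-p)\rho+p\proj{e}$, which loses both qudits together with probability $p$. Its private capacity is $\max\{0,2(1-2p)\log d\}$~\cite{Wilde}. Non-convexity needs only the value $\cp(\E_{1/2})=0$, which holds because $\E_{1/2}$ treats Bob and the environment symmetrically.

The other is the Pauli channel
\begin{equation}
\begin{split}
\Lambda(\rho)&=\frac{1}{d(d-1)}\sum_{a\in\Z_d}\ \sum_{b\in\Z_d\setminus\{0\}}K_{ab}\,\rho\,K_{ab}^\dagger,\\
K_{ab}&=W(b,ab)^C\otimes W(a,a^2)^D .
\end{split}
\label{eq:lambda}
\end{equation}
Since $b\neq0$, the error on $C$ determines $a$, and with it the error on $D$.

Put $\N_1=\E_p\otimes\proj0$, $\N_2=\Lambda\otimes\proj1$ and $\N=q\N_1+(1-q)\N_2$. We will show that, for every prime $d\geq11$, every $p\in[0,1]$ and every $q\in(0,1)$,
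\begin{multline}
q\cp(\N_1)+(1-q)\cp(\N_2)\\
\leq q\max\{0,2(1-2p)\log d\}+2(1-q),
\label{eq:converse}
\end{multline}
whereas
\begin{equation}
\cp(\N)\geq\cq(\N)\geq q\big[(2-q)(1-p)-p\big]\log d .
\label{eq:achiev}
\end{equation}

\emph{Upper bound.} For \eqref{eq:converse} it is enough to prove $\cc(\Lambda)\leq2$. We do so by showing that every output of $\Lambda^{\otimes n}$ has small purity.

Let $\Lambda^\dagger$ be the adjoint of $\Lambda$. The map $d^2(d-1)^2\Lambda^\dagger\Lambda$ is the sum of the conjugations by all the products $K_{a'b'}^\dagger K_{ab}$. Up to a phase, such a product is $W(u,v)^C\otimes W(s,t)^D$, where
\begin{equation}
\begin{aligned}
u&=b-b', &\qquad v&=ab-a'b',\\
s&=a-a', &\qquad t&=a^2-a'^2 .
\end{aligned}
\end{equation}
Fix $(u,v,s,t)$ and count the solutions $(a,b,a',b')$ in the field $\Z_d$.
\begin{itemize}
\item If $s\neq0$, then $a-a'=s$ and $a+a'=t/s$ fix $a$ and $a'$, as $d$ is odd. Next, $b=(v-a'u)/s$ and $b'=b-u$. There is at most one solution.
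\item If $s=0$ and $u\neq0$, a solution requires $t=0$, $a=a'=v/u$ and $b'=b-u$. There are at most $d$.
\item If $s=u=0$, a solution requires $t=v=0$ and $(a,b)=(a',b')$. There are at most $d^2$.
\end{itemize}
So the list of products is contained in the list made of one copy of every Pauli operator on $CD$, $d$ copies of every Pauli operator on $C$, and $d^2$ copies of the identity. By \eqref{eq:pad}, these three groups contribute $d^2T_{CD}$, $d^2T_C$ and $d^2T_\emptyset$. Hence
\begin{equation}
\Lambda^\dagger\Lambda\preceq\frac{T_{CD}+T_C+T_\emptyset}{(d-1)^2},
\label{eq:order}
\end{equation}
where $\preceq$ means that the right side minus the left side is completely positive.

This relation passes to tensor powers: write the right side as $\Lambda^\dagger\Lambda$ plus a completely positive map, and expand. The $n$-th tensor power of the numerator is a sum of $3^n$ maps $T_S$. For any state $\rho$ of the $2n$ input qudits, each of them satisfies $\tr[\rho\,T_S(\rho)]=\tr[(\tr_S\rho)^2]\leq1$. Therefore
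\begin{equation}
\tr\big[\Lambda^{\otimes n}(\rho)^2\big]
=\tr\big[\rho\,(\Lambda^\dagger\Lambda)^{\otimes n}(\rho)\big]
\leq\frac{3^n}{(d-1)^{2n}} .
\end{equation}
Concavity of the logarithm gives $H(\sigma)\geq-\log\tr\sigma^2$. Every output entropy thus lies between $n\log[(d-1)^2/3]$ and $n\log d^2$. As $I(X;B)$ is one output entropy minus an average of others,
\begin{equation}
\cp(\Lambda)\leq\cc(\Lambda)\leq\log\frac{3d^2}{(d-1)^2}<2 .
\end{equation}
This proves \eqref{eq:converse}.

\emph{Lower bound.} Alice keeps two references $R_1,R_2$ and sends $C_iD_i$ through the $i$-th of two uses of $\N$, starting from
\begin{equation}
\Phi^{R_1D_1}\otimes\Phi^{C_1C_2}\otimes\Phi^{R_2D_2}.
\end{equation}
Independently, each use is \emph{clean} (the input arrives untouched) with probability $q(1-p)$, \emph{erased} with probability $qp$, or \emph{noisy} ($\Lambda$ acts) with probability $1-q$. Bob reads these labels from the flags and records them.

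If one use is noisy and the other is clean, he measures $C_1C_2$ in the Bell basis. By \eqref{eq:bell} he learns $(b,ab)$, hence $a$, and he undoes the error on the data qudit. In every case he then discards any control qudits, and replaces any erased data qudit by a fixed pure state.

Given the two labels, $R_1D_1$ and $R_2D_2$ are now in a product state. Each pair is of one of three kinds.
\begin{itemize}
\item Its use was clean, or it was repaired. This has probability $q(1-p)+(1-q)q(1-p)$. The state is $\Phi$, and $H(D_i)-H(R_iD_i)=\log d$.
\item Its use was erased. This has probability $qp$, and $H(D_i)-H(R_iD_i)=-\log d$.
\item Its use was noisy and it was not repaired. The state is the uniform mixture of the $d$ orthogonal Bell states $\Phi_{a,a^2}$, so $H(D_i)-H(R_iD_i)=0$.
\end{itemize}
The average contribution of each pair is the right-hand side of \eqref{eq:achiev}. There are two pairs for two uses, and Bob's processing cannot have increased the coherent information. This proves \eqref{eq:achiev}.

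\emph{Comparison.} At $p=1/2$, subtracting \eqref{eq:converse} from \eqref{eq:achiev} gives
\begin{multline}
\cp(\N)-q\cp(\N_1)-(1-q)\cp(\N_2)\\
\geq(1-q)\Big(\frac q2\log d-2\Big).
\end{multline}
For any $q\in(0,1)$ this is positive at every prime $d>2^{4/q}$, for example at $q=1/2$ and $d=257$. The private capacity is therefore non-convex.

For general $p$, the bracket in \eqref{eq:achiev} equals $(1-q)(2-3p)+q(1-2p)$. Thus \eqref{eq:converse} and \eqref{eq:achiev} are the same expressions that~\cite{ES} obtains with the rocket channel, and as $d\to\infty$ they give the same region of pairs $(p,q)$ and the same violation in units of $\log d$.

\section{Classical environment-assisted capacity}

Now let $d\geq2$ be any integer. The helper's input $E$ is one qudit, and Alice's input $A$ has a basis labeled by $(x,z)\in\Z_d^2$. The channel $\M_1$ measures $A$ in this basis, applies $W(x,z)$ to $E$, and hands $E$ to Bob with the flag $0$. The channel $\M_2$ discards $A$ and hands $E$ to Bob unchanged, with the flag $1$. These are the flagged controlled-unitary and swap channels of~\cite{KMWY,ES}.

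We will show that, for every $q\in(0,1)$, the mixture $\M=q\M_1+(1-q)\M_2$ satisfies
\begin{multline}
\ch(\M)-q\,\ch(\M_1)-(1-q)\,\ch(\M_2)\\
\geq q(1-q)\log d>0 .
\label{eq:target2}
\end{multline}

\emph{Upper bound.} The output of $\M_1$ lies in a space of dimension $d$, and the output of $\M_2$ does not depend on Alice's input. So \eqref{eq:ch} gives
\begin{equation}
q\,\ch(\M_1)+(1-q)\,\ch(\M_2)\leq q\log d .
\label{eq:converse2}
\end{equation}

\emph{Lower bound.} We use dense coding~\cite{BW} over two uses of $\M$. The helper prepares $\Phi^{E_1E_2}$. To send a uniformly random message $(x,z)$, Alice inputs $(x,z)$ to the first use and $(-z,x+z)$ to the second. If $\M_1$ acts at least once, then by \eqref{eq:bell} Bob receives the Bell state with label
\begin{equation}
\begin{cases}
(x,\ z) & \text{if $\M_1$ acts in use 1 only},\\
(z,\ x+z) & \text{if $\M_1$ acts in use 2 only},\\
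(x+z,\ x+2z) & \text{if $\M_1$ acts in both uses}.
\end{cases}
\end{equation}
The flags tell him the case, and in each case he recovers $(x,z)$ from the label by subtraction. He therefore learns all $2\log d$ bits with probability $1-(1-q)^2$, and otherwise sees an erasure. Taking $n=2$ in \eqref{eq:ch},
\begin{equation}
\ch(\M)\geq q(2-q)\log d .
\label{eq:achiev2}
\end{equation}

\emph{Comparison.} Subtracting \eqref{eq:converse2} from \eqref{eq:achiev2} gives \eqref{eq:target2}, so $\ch$ is non-convex. The rate found in~\cite{ES} for the same channels is $(2q-\tfrac32q^2)\log d$ for odd $d$.

\section{Discussion}

The proof for the private capacity rests on two properties of the errors $K_{ab}$. Their differences are spread so evenly that no input, however entangled across uses of $\Lambda$, lowers the output entropy by more than two bits per use below its maximum. At the same time, the error on the control qudit identifies the error on the data qudit, so one Bell pair shared with Bob removes all the noise. The rocket channel obtains the first property from random bases that Alice cannot predict. Equation \eqref{eq:order} shows that a fixed list of errors is enough.

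Our example differs from that of~\cite{ES}: we prove nothing about the rocket channel itself, and the counting uses that $d$ is prime. Nor do we claim that $\cp(\Lambda)$ vanishes, so the argument does not reprove the superactivation results of~\cite{ZW,UHE}. It would be interesting to know whether a list of errors as simple as \eqref{eq:lambda} can have zero private capacity while keeping the rate \eqref{eq:achiev}.

\end{document}
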